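# A CONVERSE TO VON NEUMANN'S THEOREM ON INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Neumann's theorem matches unitarily invariant matrix norms with symmetric gauge functions, by way of a trace inequality. We prove that every such matching requires an analogue of that inequality. Consider two compact groups acting orthogonally on finite-dimensional spaces, with orbit spaces of dimension at least two. Every order isomorphism between their invariant convex bodies about the origin is induced by an equivariant linear map followed by an isometry of the orbit spaces. When both groups contain $-\mathrm{id}$, these bodies are the unit balls of the invariant norms. No continuity or homogeneity is assumed. A parallel theorem holds for closed proper convex functions, with no restriction on the dimension of the orbit spaces. Lewis's axioms for a normal decomposition system are therefore necessary for a reduction to a finite reflection group. For $n\ge3$, neither the norms on $n\times n$ complex matrices invariant under unitary similarity, nor the orthogonally invariant norms on real $n\times n\times n$ tensors, reduce in this sense to any smaller space.

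**Key words.** convexity, group invariance, unitarily invariant norm, normal decomposition system, orbit space, order isomorphism, duality

**AMS subject classifications.** Primary, 15A60, 52A20; Secondary, 26B25, 57S15

## 1. Introduction

Which symmetry groups admit a theorem like von Neumann's [14], describing the invariant norms on a large space by those on a small one? When such a description exists, must there be a trace inequality behind it?

Two small cases suggest what to expect. The orthogonally invariant norms on $\mathbf R^n$ are the multiples of the Euclidean norm, and any increasing bijection of the multipliers preserves their order. The plane with the group of sign changes is less flexible. Squaring the absolute values of both coordinates permutes the orbits and carries the disc to the $\ell_1$ ball, but it carries the $\ell_1$ ball to a nonconvex set. We shall see that the first case is essentially the only flexible one.

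A *system* $(X,\mathcal G)$ consists of a nonzero finite-dimensional real inner product space and a closed subgroup of $O(X)$. Its *rank* is the dimension of the orbit space $X/\mathcal G$. Its *pairing* is
$$[x,w]=\max_{A\in\mathcal G}\langle x,Aw\rangle .$$
Von Neumann's trace inequality, together with the singular value decomposition, says that the pairing of two matrices is the inner product of their vectors of singular values. Accordingly, an *isometry* between systems $(X,\mathcal G)$ and $(Y,\mathcal H)$ is a bijection $\Theta:X/\mathcal G\to Y/\mathcal H$ satisfying
$$[\Theta x,\Theta w]=[x,w]\quad\text{for all }x,w.\tag{1.1}$$

A *body* is an invariant compact convex set with $0$ in its interior. We write $\mathcal B(X)$ for the set of bodies, ordered by inclusion. If $-\mathrm{id}\in\mathcal G$, the bodies are the unit balls of the invariant norms. In studying norms we may always adjoin $-\mathrm{id}$ to the group. An *order isomorphism* is a bijection that preserves order in both directions.

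THEOREM 1.1 (order rigidity). *Let $(X,\mathcal G)$ and $(Y,\mathcal H)$ be systems, the first of rank at least two. The order isomorphisms $\tau:\mathcal B(X)\to\mathcal B(Y)$ are exactly the maps*
$$\tau K=\Theta(SK),$$
*where $S$ is a positive definite self-adjoint operator on $X$ commuting with $\mathcal G$, and $\Theta$ is an isometry. Both $S$ and $\Theta$ are determined by $\tau$.*

Thus the order among invariant norms determines the pairing. The hypothesis does not relate the points of the two spaces, whose dimensions may differ.

The sufficiency of (1.1) has a long history. After von Neumann [14] and Davis [5], Lewis [11] isolated a decomposition axiom and an angle contraction axiom from which the transfer of convexity follows. Related frameworks include Cartan subspaces [12], Eaton triples [10], and Fan–Theobald–von Neumann systems [7]. For arbitrary compact groups, Mendes [13] showed that convexity of an invariant set depends only on the metric of the orbit space. Theorem 1.1 is the converse.

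For the trivial group and for $\{\pm\mathrm{id}\}$, order rigidity is known from the work of Gruber [8, 9] and Böröczky and Schneider [2]; see also [17]. Artstein-Avidan and Milman [1] proved the corresponding result for convex functions without symmetry. We follow these authors in first passing from an order isomorphism to a map of points, which we do in §3.

The fundamental theorem of affine geometry then no longer suffices, since orbit spaces are in general curved and singular. Section 4 proves that the map of orbits is smooth off the singular set, and then that it commutes with dilations. Section 5 finds $S$ by a nonlinear version of the power method. Functions are treated in §6, and applications are collected in §§7 and 8.

## 2. Orbits and pairings

We often use one letter for a point and its orbit, and we identify invariant sets with sets of orbits. Our reference for convex analysis is [15].

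The pairing is symmetric, and it is invariant and sublinear in each argument. The distance between two orbits satisfies
$$d(x,w)^2=\|x\|^2+\|w\|^2-2[x,w].\tag{2.1}$$
So (1.1) says that $\Theta$ fixes $0$ and preserves distance.

Let $X_0$ be the space of vectors fixed by $\mathcal G$, and let $X_1=X_0^\perp$. The component $x_0$ of $x$ in $X_0$ is the barycenter of $\mathcal Gx$, and it lies in the relative interior of $\operatorname{conv}\mathcal Gx$. We have
$$[x,w]=\langle x_0,w_0\rangle+[x_1,w_1],\qquad [x_1,w_1]\ge0.\tag{2.2}$$
The set $\hat x=\operatorname{conv}(\{0\}\cup\mathcal Gx)$ has support function $[x,\cdot]_+=\max\{[x,\cdot],0\}$. Its points of greatest norm form $\mathcal Gx$. Hence either $\hat x$ or $[x,\cdot]_+$ determines the orbit.

Let $\mathfrak g$ be the Lie algebra of $\mathcal G$. The *normal space* at $w$ is $N(w)=(\mathfrak gw)^\perp$, and it contains $w$. A *normal plane* is a plane spanned by a vector $w$ and a vector in $N(w)$. Since $\mathfrak g$ consists of skew operators, any two vectors $x,z$ in a normal plane satisfy $x\in N(z)$.

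A nonzero point $w$ is *principal* if its stabilizer $\mathcal G_w$ fixes $N(w)$ pointwise. We use the following consequences of the slice theorem [3]. The principal points form an open dense set $X_{\rm pr}$. Their stabilizers form one conjugacy class, and every nonzero point with such a stabilizer is principal. The quotient $X_{\rm pr}/\mathcal G$ is a smooth manifold whose dimension is the rank. A neighbourhood of a principal point $w$ in $N(w)$ is a chart for it.

For $w\ne0$ define
$$C(w)=\{x\mid\langle x,w\rangle=[x,w]\}.$$
This is a closed convex cone in $N(w)$ that meets every orbit. For principal $w$ and nonzero $x\in N(w)$, call the pair $(x,w)$ *regular* if $w$ is the only maximizer of $\langle x,\cdot\rangle$ on $\mathcal Gw$ and this maximum is nondegenerate.

LEMMA 2.1 (regular pairs). *Take interiors relative to $N(w)$.*

(a) *Every $w\neq0$ is interior to $C(w)$. For principal $w$ and nonzero $x$, the pair $(x,w)$ is regular if and only if $x$ is interior to $C(w)$.*

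(b) *If $(x,w)$ is regular, then $x$ is principal, $(w,x)$ is regular, and $\mathcal Gx\cap C(w)=\{x\}$.*

(c) *The pairing is smooth near a regular pair $(x,w)$, with partial gradients $w$ and $x$ at that pair. Every nearby pair $(x',w')$ with $x'\in N(w')$ is regular. The pairs of orbits containing a regular pair form an open set.*

*Proof.* On a compact manifold, a unique nondegenerate maximum persists under small smooth perturbations. It moves smoothly, and it remains the only critical point in a fixed neighbourhood.

On $\mathcal Gw$ we have $\langle w,z\rangle=\|w\|^2-\|z-w\|^2/2$, so this function has a unique nondegenerate maximum at $w$. For every $x'\in N(w)$, the point $w$ is critical for $\langle x',\cdot\rangle$ on $\mathcal Gw$. Persistence therefore gives the first assertion of (a) and the "only if" part of the second. Conversely, an interior point has the form $x'+\varepsilon w$ with $x'\in C(w)$ and $\varepsilon>0$, which gives regularity.

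In (b), we have $\mathcal G_w\subset\mathcal G_x$ because $w$ is principal, and the reverse inclusion follows from uniqueness of the maximizer. Regularity says that $A\mapsto\langle x,Aw\rangle$ is maximized exactly on $\mathcal G_w$, nondegenerately in the transverse directions. Replacing $A$ by $A^{-1}$ gives the remaining claims.

For (c), apply persistence to the functions $A\mapsto\langle x',Aw'\rangle$ on $\mathcal G/\mathcal G_w$, with $w'$ near $w$ in $N(w)$. □

For $w\neq0$, put
$$F(w)=\{x\in C(w)\mid\langle x,w\rangle=1\},\qquad \Lambda(w)=\{x\in X/\mathcal G\mid[x,w]=1\}.$$
The convex set $F(w)$ projects onto $\Lambda(w)$. It has nonempty interior $F^{\rm i}(w)$ in an affine hyperplane of $N(w)$. If $w$ is principal, Lemma 2.1 shows that $F^{\rm i}(w)$ projects homeomorphically onto an open dense subset of $\Lambda(w)$.

Write $\vee$ for the convex hull of a union. For $x^1,\dots,x^m\in F(w)$, taking inner products with $w$ shows that
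$$F(w)\cap(\hat x^1\vee\dots\vee\hat x^m)=\operatorname{conv}\bigcup_i\big(\mathcal Gx^i\cap F(w)\big).\tag{2.3}$$

## 3. From bodies to orbits

Polarity, $K\mapsto K^\circ$, is an order-reversing involution of $\mathcal B(X)$. An order isomorphism therefore produces two maps of orbits.

PROPOSITION 3.1. *For any order isomorphism $\tau:\mathcal B(X)\to\mathcal B(Y)$ there are homeomorphisms $\Phi,\Psi:X/\mathcal G\to Y/\mathcal H$ with the following properties.*

(a) *$\tau K=\Phi(K)$ and $(\tau K)^\circ=\Psi(K^\circ)$ for every body $K$.*

(b) *Both maps and their inverses fix $0$ and preserve boundedness. They carry $\hat x^1\vee\dots\vee\hat x^m$ onto the corresponding hull of the image orbits.*

(c) *The numbers $[x,w]-1$ and $[\Phi x,\Psi w]-1$ have the same sign, zero included.*

*Proof.* Let $\mathcal C(X)$ consist of all invariant compact convex sets containing $0$. For $C\in\mathcal C(X)$ define
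$$\bar\tau C=\bigcap\{\tau K\mid K\in\mathcal B(X),\ K\supset C\}.$$
If a downward directed family of bodies $K$ has intersection $C$, and $L$ is a body, then support functions show that $\bigcap(K\vee L)=C\vee L$. This set is the infimum of the bodies $K\vee L$. Since $\tau$ preserves joins and infima,
$$\tau(C\vee L)=\bar\tau C\vee\tau L .$$
Moreover, $C\subset C'$ if and only if $C\vee L\subset C'\vee L$ for all bodies $L$. Applying the same reasoning to $\tau^{-1}$, we see that $\bar\tau$ is an order isomorphism $\mathcal C(X)\to\mathcal C(Y)$ extending $\tau$.

The sets $\hat x$ are exactly the members of $\mathcal C(X)$ that are not the join of two smaller members. Indeed, if $\hat x=C_1\vee C_2$, the extreme point $x$ lies in some $C_i$, which then equals $\hat x$. Any other member $C$ has nonzero extreme points $x,z$ in different orbits. Cover $C$ by two compact invariant subsets, one omitting $x$ and the other omitting $z$. Their convex hulls with $0$ are smaller members with join $C$.

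We obtain a bijection $\Phi$ with $\bar\tau\hat x=\widehat{\Phi x}$. Since $x\in C$ means $\hat x\subset C$, we have $\bar\tau C=\Phi(C)$. The same construction applied to $K\mapsto(\tau(K^\circ))^\circ$ gives $\Psi$. This proves (a) and (b).

A point $x$ is interior to a body $K$ if and only if every increasing sequence of bodies with supremum $K$ has a member containing $x$. Hence $\Phi(\operatorname{int}K)=\operatorname{int}\tau K$.

Next, a sequence of orbits converges to $x$ if and only if it eventually enters each $\operatorname{int}K$ containing $x$ and eventually leaves each body $K$ omitting $x$. For these conditions force the sequence to be bounded, and they force each cluster point $z$ to lie in the same bodies as $x$, so that $\hat z=\hat x$. Thus $\Phi$ is a homeomorphism, and so is $\Psi$.

Finally, $[x,w]\le1$ if and only if some body $K$ has $x\in K$ and $w\in K^\circ$. To find $K$, intersect $\hat w^\circ$ with a large ball. Likewise, $[x,w]<1$ if and only if we can also arrange $x\in\operatorname{int}K$. This proves (c). □

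## 4. Homogeneity

Throughout this section $(X,\mathcal G)$ has rank $k\ge2$, and $\Phi,\Psi$ are the maps of Proposition 3.1. Their roles are symmetric, and their inverses have the same properties. Our aim is the following result, which fails in rank one.

THEOREM 4.1 (homogeneity). *For all $x$ and all $t>0$, we have $\Phi(tx)=t\Phi x$ and $\Psi(tx)=t\Psi x$.*

We begin by recognizing principal orbits from the order.

LEMMA 4.2. *The maps $\Phi,\Psi$ carry $X_{\rm pr}/\mathcal G$ onto $Y_{\rm pr}/\mathcal H$. In particular, $(Y,\mathcal H)$ has rank $k$.*

*Proof.* Fix $w\ne0$. Call $x\in\Lambda(w)$ *minimal* if $\hat x$ contains no other orbit of $\Lambda(w)$. By (2.3), this means that $\mathcal Gx\cap F(w)$ is a single point, since the midpoint of two such points has smaller norm.

If $w$ is principal, the image of $F^{\rm i}(w)$ is a nonempty open set of minimal orbits. If $w$ is not principal, the points moved by $\mathcal G_w$ are dense in $F(w)$, so the nonminimal orbits are dense in $\Lambda(w)$.

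Now $\Phi$ maps $\Lambda(w)$ homeomorphically onto $\Lambda(\Psi w)$ and preserves minimality. Hence $w$ is principal exactly when $\Psi w$ is. The assertion about $\Phi$ follows by symmetry, and the ranks agree by invariance of domain. □

We need a local form of the fundamental theorem of projective geometry, due to Shiffman [16].

- Let $U\subset\mathbf R^n$ be open and connected, with $n\ge2$, and let $\mathcal L$ be an open family of lines covering $U$. A continuous injection $U\to\mathbf R^n$ that maps $\ell\cap U$ into a line for every $\ell\in\mathcal L$ is the restriction of a projective transformation.

The next proof recovers a point from the level sets passing through it. The idea is analogous to the use of Segre varieties in complex analysis [18, 16].

LEMMA 4.3 (smoothness). *The maps $\Phi,\Psi$ are diffeomorphisms from $X_{\rm pr}/\mathcal G$ to $Y_{\rm pr}/\mathcal H$.*

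*Proof.* By symmetry it suffices to prove that $\Psi$ is smooth near a given principal point $w$. Choose a point $v$ in the orbit $\Psi w$.

Call a regular pair $(x,w)$ with $\langle x,w\rangle=1$ *good* if the orbits $\Phi x,\Psi w$ also contain a regular pair. This is an open condition among such pairs. Good partners $x$ of $w$ exist, because $F^{\rm i}(w)$ and $F^{\rm i}(v)$ have open dense images in $\Lambda(w)$ and $\Lambda(v)$.

Suppose first that $k=2$, and choose a good pair $(x,w)$. The normal plane $N(w)$ provides charts at both $x$ and $w$. In these charts the pairing is the inner product, by Lemma 2.1(c). The same holds in $Y$. Near $w$, the map $\Psi$ therefore sends the line $\langle x',\cdot\rangle=1$ into the line $\langle\Phi x',\cdot\rangle=1$, for every $x'$ near $x$. These lines form an open family covering a small disc about $w$. By Shiffman's theorem, $\Psi$ is projective on that disc.

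Now suppose that $k\ge3$. For any good pair $(x,w)$, the map $\Phi$ is represented near $x$ by a continuous injection from $F^{\rm i}(w)$ into $F^{\rm i}(v)$. This injection preserves betweenness, by (2.3), Lemma 2.1(b), and Proposition 3.1(b). It is therefore projective near $x$.

Consequently we can choose good partners $x^1,\dots,x^k$ of $w$, none parallel to $w$, whose images $y^1,\dots,y^k\in F^{\rm i}(v)$ form a basis of $N(v)$. In the normal plane spanned by $x^i$ and $w$, choose $w^i\ne w$ close to $w$ with $\langle x^i,w^i\rangle=1$. Then $(x^i,w^i)$ is good.

Let $u^i$ be a nonzero vector in that plane perpendicular to $w^i$, and put $c_i(s)=x^i+su^i$. For small $s$ this curve lies in $F^{\rm i}(w^i)$. By the projectivity just proved, $\Phi\circ c_i$ is smooth.

Since $\langle u^i,w\rangle\ne0$, the equation $[c_i(s),w']=1$ has a smooth solution $s=s_i(w')$ for $w'$ near $w$, with $s_i(w)=0$. The orbit $v'=\Psi w'$ then satisfies
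$$\big[\Phi\big(c_i(s_i(w'))\big),v'\big]=1\qquad(i=1,\dots,k).$$
In the chart $N(v)$, the gradients of these equations with respect to $v'$ are $y^1,\dots,y^k$. Since $\Psi$ is continuous, the implicit function theorem shows that it is smooth. □

Pull back the radial vector field of $Y_{\rm pr}/\mathcal H$ by $\Phi$ and by $\Psi$, and lift the results to the normal spaces. This gives smooth fields $\xi,\eta$ on $X_{\rm pr}$, with $\xi(x),\eta(x)\in N(x)$. We must show that $\xi(x)=\eta(x)=x$.

Put $f(x)=\|\Phi x\|^2$. For principal $x$ we have
$$Df(x)\,\xi(x)=2f(x),\qquad \lim_{t\downarrow0}f(tx)=0,\qquad\lim_{t\to\infty}f(tx)=\infty.\tag{4.1}$$

LEMMA 4.4. *For each principal $w$ there is a positive definite quadratic form $q_w$ on $N(w)$ such that every $x\in F^{\rm i}(w)$ satisfies*
$$\langle\xi(x),w\rangle=\langle x,\eta(w)\rangle,\tag{4.2}$$
$$f(x)\,\langle x,\eta(w)\rangle^2=q_w(x).\tag{4.3}$$

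*Proof.* Choose smooth curves $x(t),w(t)$ through $x,w$ with $\Phi x(t)=e^t\Phi x$ and $\Psi w(t)=e^{-t}\Psi w$, and with initial velocities $\xi(x)$ and $-\eta(w)$. By Proposition 3.1(c), $[x(t),w(t)]=1$. Differentiation gives (4.2).

Represent $\Psi$ in charts by a map $\psi$ from a neighbourhood of $w$ in $N(w)$ to $N(v)$, with $\psi(w)=v$. Its derivative $J$ at $w$ is invertible, and $J\eta(w)=v$. Choose $y\in F(v)$ in the orbit $\Phi x$.

The hypersurface $[x,\cdot]=1$ in $N(w)$ is smooth near $w$, with normal $x$. On it we have $\langle y,\psi(\cdot)\rangle\le1$, with equality at $w$. Hence $J^*y=\mu x$ for some scalar $\mu$. Taking inner products with $\eta(w)$ gives $\mu\langle x,\eta(w)\rangle=1$. Since $f(x)=\|y\|^2$, identity (4.3) holds with $q_w(x)=\|(J^*)^{-1}x\|^2$. □

*Proof of Theorem 4.1.* We first study $\xi$ on normal planes, and then use its behaviour along entire rays.

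*Step 1: normal planes.* Let $P$ be a normal plane through a principal point. By Lemma 2.1, this point lies in an open convex sector $V\subset P$ in which every pair is regular and has positive inner product. Write $\xi_P,\eta_P$ for the orthogonal projections of the fields onto $P$. For $x\in V$ and $u\in P$, define
$$g(s)=\det\big(\xi_P(x+su),\,u\big).$$

Suppose that $u\ne0$ is perpendicular to some $w\in V$, which we scale so that $\langle x,w\rangle=1$. Then $g(s)$ is a constant multiple of $\langle\xi(x+su),w\rangle$. Lemma 4.4 gives
$$g''(0)=0,\qquad \frac{d^3}{ds^3}\Big|_{s=0}\big(f(x+su)\,g(s)^2\big)=0.\tag{4.4}$$
For fixed $x$, both expressions are polynomials in $u$, and they vanish on an open set. Therefore (4.4) holds for all $u\in P$, including the radial direction $u=x$.

Write $\xi_P=(p,r)$ in orthonormal coordinates. The first identity in (4.4) says that
$$p_{22}=r_{11}=0,\qquad p_{11}=2r_{12},\qquad r_{22}=2p_{12}.$$
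Thus $p_{112}=2r_{122}=4p_{112}$, so these derivatives vanish. The other third derivatives vanish directly from the same equations. Hence, on $V$,
$$\xi_P(x)=a+Mx+\langle b,x\rangle x,\qquad \eta_P(w)=a'+M'w+\langle b',w\rangle w,\tag{4.5}$$
for constant vectors $a,b,a',b'$ and operators $M,M'$. The second formula follows by symmetry. Substituting $(tx,w/t)$ in (4.2) and comparing powers of $t$ gives
$$a=b',\qquad a'=b.\tag{4.6}$$

*Step 2: rays.* Fix a principal point $x$. We have $N(tx)=N(x)$, and the normal planes through $x$ cover this space. By (4.5),
$$\xi(tx)=\xi_0(x)+t\,\xi_1(x)+t^2\beta(x)\,x\qquad(t>0),$$
where $\xi_0(x),\xi_1(x)\in N(x)$ and $\beta(x)$ is a scalar. These coefficients are smooth in $x$, by interpolation at three values of $t$.

Put $\phi(t)=f(tx)$. Apply (4.4) along the ray, with $u=x$. For each normal plane through $x$ we find that
$$\phi(t)\big(\det(a,x)+t\det(Mx,x)\big)^2\ \text{ is a polynomial of degree at most two.}\tag{4.7}$$
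Since $\phi(t)\to\infty$, we must have $\det(Mx,x)=0$. This holds for every such plane, so $\xi_1(x)=c(x)x$ for some scalar $c(x)$.

We claim that $\beta(x)=0$. Suppose first that $\xi_0(x)=\alpha x$. Then (4.1) gives
$$(\alpha+ct+\beta t^2)\,\phi'(t)=2\phi(t).$$
If $\beta\ne0$, then $(\log\phi)'=O(t^{-2})$ at infinity, contradicting $\phi(t)\to\infty$.

Suppose instead that $\xi_0(x)$ is not parallel to $x$. The same is then true at all nearby points $z$. Applying (4.7) in the plane spanned by $z$ and $\xi_0(z)$, and using (4.1), we obtain
$$f(tz)=tf_1(z)+t^2f_2(z)$$
with smooth $f_1,f_2$. Differentiation in $z$ shows that $Df(tx)\xi_0(x)$ has degree at most one in $t$. By (4.1),
$$2\phi(t)=Df(tx)\xi_0(x)+(ct+\beta t^2)\phi'(t).$$
The polynomial $\phi$ has degree one or two. If $\beta\ne0$, the right side has greater degree than the left. This proves the claim.

*Step 3: conclusion.* Since $\beta$ vanishes at every principal point, $b=0$ in (4.5). By symmetry $b'=0$, so (4.6) gives $a=0$. This holds for every normal plane through a principal point, and hence $\xi(x)=c(x)x$.

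On a sector $V$, every vector is now an eigenvector of $M$, so $c$ is constant there. By (4.1), $c\ne0$ and $f$ is homogeneous of degree $2/c$ on $V$. Lemma 4.4 gives $f=q_w/c^2$ on each line $\langle\cdot,w\rangle=1$ in $V$, for $w\in V$. In an open set of directions, the third derivative of $f|_V$ therefore vanishes and the second is positive. Thus $f|_V$ is a polynomial of degree exactly two, and $c=1$.

We have shown that $\Phi$ carries the radial field to the radial field. It consequently commutes with dilations on $X_{\rm pr}/\mathcal G$, and everywhere by continuity. The same argument applies to $\Psi$. □

## 5. Linearization

Theorem 4.1 and Proposition 3.1(c) imply
$$[\Phi x,\Psi w]_+=[x,w]_+.\tag{5.1}$$
Without fixed vectors the pairings are nonnegative, and the positive parts can be dropped at once. The general case needs a short argument.

LEMMA 5.1. *In the setting of §4, $[\Phi x,\Psi w]=[x,w]$ for all $x,w$.*

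*Proof.* A nonzero $w$ is fixed if and only if some nonzero $w'$ satisfies $\min\{[x,w],[x,w']\}\le0$ for all $x$. For fixed $w$, take $w'=-w$. Conversely, the condition forces every point of $\mathcal Gw$ to be a negative multiple of $w'$.

By (5.1), both maps therefore carry $X_0$ onto $Y_0$. They also carry
$$X_1=\{x\mid[x,w]\le0\text{ for all }w\in X_0\}$$
onto $Y_1$, and on $X_1$ they preserve the pairing.

Testing (5.1) against $w\in X_0$ and against $w\in X_1$ shows that the components of $\Phi x$ are $\Phi x_0$ and $\Phi x_1$. The same holds for $\Psi$. Thus (2.2) gives
$$\big(\langle\Phi x_0,\Psi w_0\rangle+[x_1,w_1]\big)_+=\big(\langle x_0,w_0\rangle+[x_1,w_1]\big)_+.$$
If $X_1\ne\{0\}$, the result follows by choosing $[x_1,w_1]$ large.

Otherwise both groups are trivial and $\dim X\ge2$. For independent $x,z$, the vectors $w$ having positive inner product with both form a nonempty open set. Its image under $\Psi$ spans $Y$, so (5.1) gives $\Phi(x+z)=\Phi x+\Phi z$. Applying this also to $x+z$ and $-x$ gives $\Phi(-x)=-\Phi x$. Now use (5.1) for $x$ and $-x$. □

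The next result uses neither smoothness nor an assumption on rank.

THEOREM 5.2 (linearization). *Suppose that bijections $\Phi,\Psi:X/\mathcal G\to Y/\mathcal H$ satisfy $[\Phi x,\Psi w]=[x,w]$ for all $x,w$. Then*
$$\Phi=\Theta\circ S,\qquad\Psi=\Theta\circ S^{-1},$$
*for an isometry $\Theta$ and a positive definite self-adjoint operator $S$ commuting with $\mathcal G$.*

*Proof.* The pairing determines orbits, so both maps fix $0$ and are positively homogeneous. The bijection $T=\Psi^{-1}\Phi$ satisfies
$$[z,Tx]=[\Phi z,\Phi x]=[Tz,x],\qquad [w,T^{-1}w]=\|\Psi w\|^2.\tag{5.2}$$
For every integer $j$, the function
$$x\mapsto\|T^jx\|=\sup_{\|z\|\le1}[x,T^jz]$$
is therefore finite and sublinear on $X$. Similarly, $\|\Phi x\|$ is finite and sublinear, and hence continuous.

Let $Z$ be a nonzero invariant subspace whose orbits are permuted by $T$. Initially $Z=X$. Define
$$\lambda=\max\{\|\Phi x\|^2\mid x\in Z,\ \|x\|=1\}>0,\qquad E=\{x\in Z\mid Tx=\lambda x\},$$
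the last equation being one between orbits. For $x\in Z$, (5.2) gives
$$\|Tx\|\le\sqrt\lambda\,\|\Phi x\|\le\lambda\|x\|.$$
If $\|\Phi x\|^2=\lambda\|x\|^2$, then $[x,Tx]=\lambda\|x\|^2$, and (2.1) shows that $x\in E$. Thus $E\ne\{0\}$, and every $x\in Z$ with $\|Tx\|\ge\lambda\|x\|$ belongs to $E$.

We claim that
$$E=\Big\{x\in Z\ \Big|\ \sup_{j\ge0}\lambda^j\|T^{-j}x\|<\infty\Big\}.\tag{5.3}$$
One inclusion is clear. For the other, let $x\ne0$ and put $a_j=\lambda^j\|T^{-j}x\|$. By (5.2),
$$\|T^{-j}x\|^2=[T^{-j+1}x,T^{-j-1}x],$$
so $a_j^2\le a_{j-1}a_{j+1}$. The ratios $a_{j+1}/a_j$ are thus nondecreasing, and boundedness forces them all to be at most one. In particular $a_0\le a_{-1}$, which gives $x\in E$.

By (5.3) and sublinearity, $E$ is an invariant convex cone. To see that it is a subspace, take $x\in E$. The barycenter $x_0$ lies in $E$, and for every $z$,
$$[z,T(-x_0)]=[Tz,-x_0]=-[Tz,x_0]=[z,-\lambda x_0].$$
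Hence $-x_0\in E$. For small $\varepsilon>0$, the point $x_0+\varepsilon(x_0-x)$ lies in $\operatorname{conv}\mathcal Gx\subset E$. Adding $-(1+\varepsilon)x_0$ shows that $-x\in E$.

Let $\Pi$ be the orthogonal projection onto $E$. Maximizing the identity $[Tx,e]=\lambda[x,e]$ over unit vectors $e\in E$ gives $\|\Pi Tx\|=\lambda\|\Pi x\|$ for all $x\in X$. Thus $T$ permutes the orbits in $Z\cap E^\perp$, and we can repeat the construction there.

We arrive at an orthogonal decomposition of $X$ into invariant subspaces, with projections $\Pi_i$ and numbers $\lambda_i>0$ satisfying $\|\Pi_iTx\|=\lambda_i\|\Pi_ix\|$. Put $S=\sum\sqrt{\lambda_i}\,\Pi_i$. Then
$$\|\Phi x\|^2=[x,Tx]\le\sum_i\|\Pi_ix\|\,\|\Pi_iTx\|=\|Sx\|^2,$$
and likewise $\|\Psi w\|\le\|S^{-1}w\|$.

The maps $\Theta=\Phi\circ S^{-1}$ and $\Theta'=\Psi\circ S$ therefore do not increase norms, and they satisfy $[\Theta x,\Theta'w]=[x,w]$. Taking $w=x$ and using (2.1) gives $\Theta x=\Theta'x$. Hence $\Theta$ is an isometry. □

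*Proof of Theorem 1.1.* Proposition 3.1, Lemma 5.1, and Theorem 5.2 give the stated form of $\tau$. Bodies separate orbits, so $\tau$ determines $\Phi$. The identity $\|Sx\|=\|\Phi x\|$ then determines $S$, and hence $\Theta$.

Conversely, put $\Phi=\Theta\circ S$ and $\Psi=\Theta\circ S^{-1}$. For a body $K$, the set
$$\Phi(K)=\{y\mid[y,\Psi w]\le1\text{ for all }w\in K^\circ\}$$
is closed and convex. It is a bounded neighbourhood of $0$ because $\|\Phi x\|=\|Sx\|$. The same reasoning applies to $\Phi^{-1}$. □

By composing with polarity, we see that the order-reversing isomorphisms are exactly the maps $K\mapsto(\Theta(SK))^\circ$, again in rank at least two.

## 6. Invariant sets and functions

Call $\Phi:X/\mathcal G\to Y/\mathcal H$ *affine* if
$$\Phi x=\Theta(Sx)+y_0,$$
with $\Theta,S$ as above and $y_0$ a fixed vector. The next result is a fundamental theorem of affine geometry for orbit spaces.

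COROLLARY 6.1 (convex sets). *Suppose that $(X,\mathcal G)$ has rank at least two. For a bijection $\Phi:X/\mathcal G\to Y/\mathcal H$, the following are equivalent.*

(a) *An invariant set $C$ is closed and convex if and only if $\Phi(C)$ is.*

(b) *An invariant function $h$ is closed, proper, and convex if and only if $h\circ\Phi$ is.*

(c) *The map $\Phi$ is affine.*

*Proof.* Invariant closed proper convex functions are suprema of functions $[\cdot,w]-c$, so (c) implies (b), in any rank. Indicator functions show that (b) implies (a).

Assume (a). The minimal nonempty invariant closed convex sets are the fixed singletons. Thus $\Phi0$ is fixed, and we may translate it to $0$. Then $\Phi$ preserves the sets $\hat x$ and their finite joins.

Let $C\ni0$ be invariant, closed, and convex. It is bounded exactly when it lies in one of these finite joins. It is a neighbourhood of $0$ exactly when $C\cap\hat w\ne\{0\}$ for every $w\ne0$. Indeed, if $0$ is a boundary point, some $w\ne0$ has $[\cdot,w]\le0$ on $C$, and then every $z\in C\cap\hat w$ satisfies $\|z\|^2\le0$. Hence $\Phi$ induces an order isomorphism of bodies, and Theorem 1.1 gives (c). □

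For functions, too, no map of orbits need be given in advance. Let $\Gamma(X)$ be the set of invariant closed proper convex functions, with the pointwise order.

THEOREM 6.2 (convex functions). *For systems of any rank, the order isomorphisms $\tau:\Gamma(X)\to\Gamma(Y)$ are exactly the maps given by*
$$(\tau h)(\Phi x)=\alpha h(x)+\ell(x),$$
*where $\Phi$ is affine, $\alpha>0$, and $\ell$ is an invariant affine function on $X$. The order-reversing isomorphisms are these maps followed by Fenchel conjugation.*

*Proof.* The displayed formula defines an order isomorphism, by the first sentence of the preceding proof. Conjugation is an order-reversing involution of $\Gamma(Y)$, so the second assertion follows from the first. It remains to analyze a given $\tau$.

Call $h\in\Gamma(X)$ *irreducible* if it is not the maximum of two other members. We claim that the irreducible functions are those of the form $[\cdot,w]-c$. If such a function equals $\max\{h_1,h_2\}$, it agrees with some $h_i$ on an open set. That $h_i$ then has a minorant $\langle\cdot,Aw\rangle-c$, and invariance gives $h_i=[\cdot,w]-c$.

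Conversely, let $h$ be irreducible, and let $\Pi$ be the projection onto the affine hull of its domain. Since $h=\max\{h\circ\Pi,h-1\}$, the domain has nonempty interior.

Suppose that $h$ has gradients $w,w'$ in different orbits, at interior points $x,x'$. Cover $X$ by closed invariant sets $D_1\not\ni w$ and $D_2\not\ni w'$, and put
$$h_i=\sup_{v\in D_i}\{\langle\cdot,v\rangle-h^*(v)\}.$$
Then $h_i\in\Gamma(X)$ and $h=\max\{h_1,h_2\}$. The function $h^*-\langle x,\cdot\rangle$ has compact sublevel sets and unique minimizer $w$, so $h_1(x)<h(x)$. Likewise $h_2(x')<h(x')$, a contradiction.

All gradients therefore lie in one orbit $\mathcal Gw$. By density of the points of differentiability and closedness, $h=[\cdot,w]-h^*(w)$ on its domain. Thus $h$ is the maximum of $[\cdot,w]-h^*(w)$ and $h-1$, which proves the claim.

By conjugation, the elements irreducible for the opposite order are the functions $e_{x,s}$, equal to $s$ on $\operatorname{conv}\mathcal Gx$ and to $+\infty$ elsewhere. The map $\tau$ preserves both families.

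Fix $x$ and consider the image of the chain $\{e_{x,s}\mid s\in\mathbf R\}$. Within the second family, the interval between any two members of this image is a chain. If $e_{y,s}\le e_{y',s'}$ with $y\ne y'$ and $s\ne s'$, their interval contains the incomparable elements $e_{y,s'}$ and $e_{y',s}$. Hence all members of the image share either their orbit or their value $s$. In the latter case they have the upper bound $e_{y_0,s}$, where $y_0$ is their common barycenter, whereas the original chain has no upper bound. So they share their orbit.

The same reasoning applies to $\tau^{-1}$ and to the conjugate family. Thus
$$\tau e_{x,s}=e_{\Phi x,\theta_x(s)},\qquad \tau([\cdot,w]-c)=[\cdot,\Psi w]-\kappa_w(c),$$
with bijections $\Phi,\Psi$ of orbits and increasing bijections $\theta_x,\kappa_w$ of $\mathbf R$.

The inequality $[\cdot,w]-c\le e_{x,s}$ means $[x,w]\le s+c$. Therefore
$$\theta_x(s+[x,w])+\kappa_w(-s)=[\Phi x,\Psi w]\quad\text{for all }s.$$
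Comparison with $x=0$ shows that $\theta_x(s+[x,w])-\theta_0(s)$ is independent of $s$. Taking $w=0$ shows that $\theta_x-\theta_0$ is constant. It follows that $\theta_0(s+r)-\theta_0(s)$ is independent of $s$ for each $r\ge0$, so the increasing function $\theta_0$ is affine. We conclude that
$$\theta_x(s)=\alpha s+\ell(x),\qquad[\Phi x,\Psi w]=\alpha[x,w]+\ell(x)+m(w),\tag{6.1}$$
for some $\alpha>0$ and functions $\ell,m$. Since $h(x)\le s$ means $h\le e_{x,s}$, we have $(\tau h)(\Phi x)=\alpha h(x)+\ell(x)$.

Both bijections preserve inclusion between convex hulls of orbits. Hence $y_0=\Phi0$ and $v_0=\Psi0$ are fixed vectors. Equation (6.1) now gives
$$[\Phi x-y_0,\Psi w-v_0]=\alpha[x,w],$$
so $\Phi$ is affine by Theorem 5.2. Finally, $\ell(x)=\langle\Phi x,v_0\rangle-m(0)$ is both convex and concave, and hence affine. □

For the trivial group, Theorem 6.2 is the theorem of Artstein-Avidan and Milman [1].

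## 7. Transversals and normal forms

We now return to the reductions studied by Lewis. The first consequence concerns a given subspace.

COROLLARY 7.1 (transversals). *Let $(X,\mathcal G)$ have rank at least two. Let $(Y,\mathcal H)$ be a system on a subspace $Y\subset X$, and suppose that each $\mathcal G$-orbit meets $Y$ in exactly one $\mathcal H$-orbit. Then every body in $Y$ is the section of a body in $X$ if and only if*
$$\max_{A\in\mathcal G}\langle y,Az\rangle=\max_{B\in\mathcal H}\langle y,Bz\rangle\quad\text{for all }y,z\in Y.$$

*Proof.* Put $\Phi x=\mathcal Gx\cap Y$. The first condition says that $\Phi$ induces an order isomorphism of bodies. By Theorem 1.1, this means $\Phi=\Theta\circ S$. Since $\Phi$ preserves the Euclidean norm, $S=\mathrm{id}$. □

Such a subspace is a fat section in the terminology of [13].

A *normal decomposition system* [11, Def. 2.1] is a system with an invariant map $\gamma:X\to X$ satisfying $\gamma(x)\in\mathcal Gx$ and $\langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle$. A system is *polar* if some subspace meets every orbit, always orthogonally.

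COROLLARY 7.2 (normal forms). *Let $(X,\mathcal G)$ have rank at least two.*

(a) *The set $\mathcal B(X)$ is order isomorphic to the set of bodies of some finite group if and only if $(X,\mathcal G)$ is polar.*

(b) *If the finite group can be taken to be a reflection group, then $(X,\mathcal G,\gamma)$ is a normal decomposition system for some $\gamma$.*

*Proof.* Polar systems are exactly those whose orbit space is isometric to that of a finite group [6, §§1.1 and 2.3]. For a polar system, the isometry induced by a section fixes $0$. So (a) follows from Theorem 1.1.

For (b), let $D$ be a closed chamber of the reflection group. It meets each orbit once, and the pairing on $D$ is the inner product. Theorem 1.1 gives an invariant surjection $\lambda:X\to D$ with $[x,z]=\langle\lambda(x),\lambda(z)\rangle$.

Choose $w\ne0$ with $\lambda(w)$ interior to $D$, and take $x,z\in C(w)$. By sublinearity of the pairing, the vector $\lambda(x)+\lambda(z)-\lambda(x+z)$ has nonnegative inner product with every point of $D$. Its inner product with $\lambda(w)$ is zero, so it vanishes. Comparing norms gives $\langle x,z\rangle=[x,z]$.

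In particular, $C(w)$ meets each orbit exactly once. Define $\gamma(x)$ to be the point of $\mathcal Gx\cap C(w)$. Then $\langle\gamma(x),\gamma(z)\rangle=[x,z]$ for all $x,z$, as required. □

The converse of (b) is known, since every normal decomposition system reduces to a finite reflection group [10, 11]. For connected groups, Dadok [4] showed that polar representations have the same orbits as isotropy representations of symmetric spaces. In rank at least two, these are therefore the only examples with connected group and a finite model. We do not classify the isometries between nonpolar orbit spaces, a problem studied in [6].

## 8. Consequences for matrix and tensor norms

Even in von Neumann's own setting, Theorem 1.1 gives a characterization of the dual norm $p^D$.

THEOREM 8.1 (unitarily invariant norms). *Let $l=\min\{m,n\}\ge3$. The only order automorphisms of the unitarily invariant norms on $\mathbf C^{m\times n}$ are $p\mapsto cp$, with $c>0$. The only order-reversing automorphisms are $p\mapsto cp^D$.*

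*Proof.* The action is irreducible over $\mathbf R$, so $S$ is a scalar. The orbit space is the chamber $\sigma_1\ge\dots\ge\sigma_l\ge0$. An isometry of this cone extends to an orthogonal operator, which permutes its walls and preserves their angles. The Coxeter diagram of type $B_l$ has no nontrivial symmetry for $l\ge3$. Hence $\Theta$ is the identity. □

For $l=2$ there is one further isometry,
$$(\sigma_1,\sigma_2)\mapsto(\sigma_1+\sigma_2,\ \sigma_1-\sigma_2)/\sqrt2 .$$
Up to scale, it exchanges the operator norm and the trace norm.

Our last result shows that two other familiar classes of norms have no smaller model, even with a continuous group.

THEOREM 8.2 (no reduction). *Let $n\ge3$, and let $(X,\mathcal G)$ be either*

(a) *$\mathbf C^{n\times n}$ with the maps $x\mapsto\zeta uxu^*$, where $u$ is unitary and $|\zeta|=1$, or*

(b) *$\mathbf R^n\otimes\mathbf R^n\otimes\mathbf R^n$ with the maps $u_1\otimes u_2\otimes u_3$, where each $u_i$ is orthogonal.*

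*If the invariant norms of a system $(Y,\mathcal H)$ are order isomorphic to those of $(X,\mathcal G)$, then $\dim Y=\dim X$.*

*Proof.* Adjoin $-\mathrm{id}$ to $\mathcal H$. By Theorem 1.1, the orbit spaces are isometric. Gorodski and Lytchak proved that isometric orbit spaces without boundary come from representations of equal dimension [6, Prop. 1.1].

Let $N^\dagger$ denote the orthogonal complement in $N(x)$ of the vectors fixed by $\mathcal G_x$. Boundary occurs exactly when, for some $x$, this space is nonzero and $\mathcal G_x$ is transitive on its unit sphere [6, §2.2]. We exclude this possibility.

For an involution $A\in\mathcal G$, let $X^-$ and $\mathfrak g^-$ be the $(-1)$-eigenspaces of $A$ and $\operatorname{Ad}A$. Put $\Delta(A)=\dim X^--\dim\mathfrak g^-$. If $A$ fixes $x$, its $(-1)$-eigenspace in $N(x)$ has dimension at least $\Delta(A)$, because the tangent space of the orbit is a quotient of $\mathfrak g$.

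Suppose that principal stabilizers are trivial. If $\mathcal G_x$ is transitive on the sphere of $N^\dagger$, it is then simply transitive. It must be one of the groups $S^0,S^1,S^3$, with $\dim N^\dagger=1,2,4$ respectively. It therefore contains an involution with $\Delta\le4$, and equality requires $\mathcal G_x\cong S^3$.

In case (a), a generic matrix has nonzero trace and commutes with no nonscalar unitary, so principal stabilizers are trivial. An involution has $\zeta=\pm1$, and we may take $u^2=I$. Let $p,q$ be the multiplicities of the eigenvalues of $u$. Then
$$\Delta=2pq\ge2(n-1)\quad(\zeta=1),\qquad \Delta=2(p^2+q^2)-2pq\ge n^2/2\quad(\zeta=-1).$$
The only remaining possibility is $n=3$ with $\mathcal G_x\cong S^3$. Since $S^3$ has no nontrivial characters, $\zeta=1$ throughout $\mathcal G_x$. Thus $\mathcal G_x$ is the group of unitaries commuting with $x$, modulo scalars. For $n=3$ that group is trivial, $U(1)$, $U(1)^2$, $U(2)$, or $PU(3)$. None of these is $S^3$.

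In case (b), an involution has $u_i^2=\pm I$ for each $i$. Put $t_i=|\operatorname{tr}u_i|/n$ and $t=t_1t_2t_3$. Then
$$\dim X^-\ge\frac{n^3}{2}(1-t),\qquad \dim\mathfrak g^-\le\frac{n^2}{4}\sum_i(1-t_i^2)\le\frac{3n^2}{4}(1-t).$$
Unless every $u_i$ is $\pm I$, we have $t\le1-2/n$, and so $\Delta\ge n^2-3n/2>4$. In the excluded case the involution is $-\mathrm{id}$, and $\Delta=n^3$.

It remains to check that principal stabilizers are trivial in (b). For a generic tensor, the Gram matrices of the three flattenings have simple eigenvalues. Every element of its stabilizer therefore has square $\mathrm{id}$. But an involution fixing a principal point acts trivially on the normal space, and so has $\Delta\le0$, which we have just excluded. □

## REFERENCES

[1] S. Artstein-Avidan and V. Milman, *The concept of duality in convex analysis, and the characterization of the Legendre transform*, Ann. of Math., 169 (2009), pp. 661–674.

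[2] K. J. Böröczky and R. Schneider, *A characterization of the duality mapping for convex bodies*, Geom. Funct. Anal., 18 (2008), pp. 657–667.

[3] G. E. Bredon, *Introduction to Compact Transformation Groups*, Academic Press, New York, 1972.

[4] J. Dadok, *Polar coordinates induced by actions of compact Lie groups*, Trans. Amer. Math. Soc., 288 (1985), pp. 125–137.

[5] C. Davis, *All convex invariant functions of hermitian matrices*, Arch. Math., 8 (1957), pp. 276–278.

[6] C. Gorodski and A. Lytchak, *On orbit spaces of representations of compact Lie groups*, J. Reine Angew. Math., 691 (2014), pp. 61–100.

[7] M. S. Gowda and J. Jeong, *Commutativity, majorization, and reduction in Fan–Theobald–von Neumann systems*, arXiv:2209.14175, 2022.

[8] P. M. Gruber, *The endomorphisms of the lattice of convex bodies*, Abh. Math. Sem. Univ. Hamburg, 61 (1991), pp. 121–130.

[9] P. M. Gruber, *The endomorphisms of the lattice of norms in finite dimensions*, Abh. Math. Sem. Univ. Hamburg, 62 (1992), pp. 179–189.

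[10] G. Larotonda and T.-Y. Tam, *Eaton triples, polar representations, and Lie triple systems*, arXiv:2611.10859, 2026.

[11] A. S. Lewis, *Group invariance and convex matrix analysis*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 927–949.

[12] A. S. Lewis, *Convex analysis on Cartan subspaces*, Nonlinear Anal., 42 (2000), pp. 813–820.

[13] R. A. E. Mendes, *A geometric take on Kostant's convexity theorem*, arXiv:2202.12966, 2022.

[14] J. von Neumann, *Some matrix inequalities and metrization of matric-space*, Tomsk Univ. Rev., 1 (1937), pp. 286–300.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[16] B. Shiffman, *Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball*, Enseign. Math., 41 (1995), pp. 201–215.

[17] B. A. Slomka, *On duality and endomorphisms of lattices of closed convex sets*, Adv. Geom., 11 (2011), pp. 225–239.

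[18] S. M. Webster, *On the mapping problem for algebraic real hypersurfaces*, Invent. Math., 43 (1977), pp. 53–68.
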